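# The Price of Batching in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential dueling bandit learner can achieve regret $\mathcal O(H\log T)$, where $H$ is the sum of the inverse gaps. We study the factor by which regret must exceed $H$ when comparisons are made in $B$ batches. Under strong stochastic transitivity, the factor is $\widetilde\Theta((KT)^{1/B})$ for every $B\ge2$ and $T\ge K^{3B}$. With only a Condorcet winner it is larger. For long horizons it is $K^{1/2\pm3/B}T^{1/B}$, up to logarithms. It stops growing once $K$ passes $T^{1/B}$, and equals $T^{(3/2+o(1))/B}$ over a wide range as $B\to\infty$. The algorithms build on the survivor bound recently introduced for replicable dueling bandits.

## 1 Introduction

Dueling bandits model learning from noisy comparisons between $K$ arms (Yue et al., 2012). When comparisons come from annotators or deployed experiments, they are requested in bulk and the learner can revise its plan only a few times. For numerical rewards, $B$ batches cost a factor $\widetilde{\mathcal O}(T^{1/B})$ in gap-dependent regret, and this exponent is optimal (Gao et al., 2019; Esfandiari et al., 2021).

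Agarwal, Ghuge and Nagarajan (2022a) asked the same question for dueling bandits and proved the lower bound $\Omega(KT^{1/B}/(B^2\epsilon_{\min}))$. Under strong stochastic transitivity (SST) and the stochastic triangle inequality (STI), they reach this rate using $2B+1$ batches. Their other algorithms trade extra batches against powers of $K$. With only a Condorcet winner, their upper and lower bounds differ by a factor $K$. A second paper (2022b) replaces that factor by an additive term of order $K^2T^{1/B}/\epsilon_{\min}^2$. Sequential learners pay neither overhead (Saha and Gaillard, 2022). The optimal trade-off was therefore unknown in both models, as was whether the two differ.

We start from an idea of Deb, Saha, Ghai, Singh and Banerjee (2026). To make Beat-the-Mean (Yue and Joachims, 2011) replicable, they prove a *survivor bound*: a large gap can outlast an elimination phase only if the active set becomes correspondingly smaller. They use this shrinkage to pay for the gap. We apply the principle to batching and extend it to preferences with no order.

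**Table 1.** Expected regret, omitting powers of $B$ and $\log T$.

| Work | Setting | Batches | Regret |
|---|---|---|---|
| Agarwal et al. (2022a) | SST, STI | $B+1$ | $\sqrt K\,T^{1/B}H$ |
| Agarwal et al. (2022a) | SST, STI | $2B+1$ | $KT^{1/B}/\epsilon_{\min}$ |
| **Theorem 3.2** | SST | $B$ | $(KT)^{1/B}H$ or $KT^{1/B}/\epsilon_{\min}$ |
| Agarwal et al. (2022a) | Condorcet | $B$ | $KT^{1/B}H$ |
| Agarwal et al. (2022b) | Condorcet | $B$ | $T^{1/B}(H+K^2/\epsilon_{\min}^2)+K^2T^{2/B}$ |
| **Theorem 4.3** | Condorcet, $T\ge K^{B+3}$ | $B$ | $K^{1/2+3/B}T^{1/B}H$ |
| **Corollary 4.5** | Condorcet, many arms | $B$ | $T^{(3/2+o(1))/B}H$ |

**Contributions.**

1. **Strong transitivity.** We meet the known lower bound with exactly $B$ batches and without STI. Relative to $H$, we prove matching bounds of $(KT)^{1/B}$ for long horizons.
2. **A separation.** The rate $KT^{1/B}/\epsilon_{\min}$ is unattainable with only a Condorcet winner. Roughly a further factor $\sqrt{\min\{K,T^{1/B}\}}$ is necessary, even with adaptive batch sizes.
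3. **Matching algorithms.** We attain this further factor in both of its regimes.

**Challenges and techniques.** Without transitivity, an arm that beats many others may itself have a large gap, so using it as an opponent is risky. Our survivor bound shows that such arms are rare, and a set containing a $1/k$ fraction of the arms can safely be sampled $\sqrt k$ times as often. The extra samples have one of two effects. They either reveal near-ties, which certify that $H$ is large, or they reveal an arm that beats almost everything, which shrinks the active set.

Our analysis on outcomes drawn in advance also follows Deb et al. (2026). Subsampling opponents and trading the size of a margin against its frequency appear in work on winner identification (Maiti et al., 2024; Saad et al., 2026). The lower bounds use the geometric thresholds of Gao et al. (2019) with new instances.

## 2 Preliminaries

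Let $T\ge K\ge2$ and $2\le B\le T$. Each comparison of $(i,j)$ is won by $i$ independently with probability $\frac12+\epsilon_{i,j}$, where $\epsilon_{i,j}=-\epsilon_{j,i}$. Self-comparisons are allowed.

**Assumption 2.1 (Condorcet winner).** Some arm $w$ has $\epsilon_j:=\epsilon_{w,j}>0$ for all $j\ne w$.

**Assumption 2.2 (SST).** In addition, the arms have an order, headed by $w$, such that $\epsilon_{i,j}\ge0$ for $i\succ j$ and $\epsilon_{i,k}\ge\max\{\epsilon_{i,j},\epsilon_{j,k}\}$ for $i\succ j\succ k$.

STI requires $\epsilon_{i,k}\le\epsilon_{i,j}+\epsilon_{j,k}$ on the same triples.

**Regret.** Put $\epsilon_w=0$ and
$$R_T=\tfrac12\sum_{t\le T}(\epsilon_{i_t}+\epsilon_{j_t}),\qquad H=\sum_{j\ne w}\epsilon_j^{-1},\qquad \epsilon_{\min}=\min_{j\ne w}\epsilon_j .$$
Then $\max\{K,1/\epsilon_{\min}\}\le H\le K/\epsilon_{\min}$. Write $\epsilon(W)=\sum_{j\in W}\epsilon_j$. If $w\in W$ and $|W|\ge2$, Cauchy–Schwarz gives
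$$H\ge |W|^2/(4\epsilon(W)).\tag{1}$$

**Definition 2.1 (Price of batching).** A $B$-batch algorithm makes $T$ comparisons in at most $B$ batches. The length and content of each batch depend only on its seed and the outcomes of earlier batches. The price $\alpha_{\rm CW}(K,T,B)$ is the infimum, over these algorithms, of $\sup\mathbb E[R_T]/H$ over instances satisfying Assumption 2.1. Define $\alpha_{\rm SST}$ likewise using Assumption 2.2.

**Conventions.** Let $L=\lceil C_0\log T\rceil$ for a large universal constant $C_0$. Our algorithms keep an active set $W$, initially $[K]$. To *commit* is to draw $j$ uniformly from $W$ and play $(j,j)$ until time $T$. We analyze runs without cutting them off at time $T$, which can only overstate regret. A tilde hides powers of $B$ and $\log T$.

## 3 Batching under Strong Stochastic Transitivity

Let $b_i(W)=\sum_{j\in W}\epsilon_{i,j}$. The survivor bound of Deb et al. (2026) uses STI to control the worst surviving gap. The sum of the surviving gaps can be controlled without it.

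**Lemma 3.1 (Survivor bound).** Under SST, for $\varnothing\ne W'\subseteq W$,
$$\epsilon(W')\le\max_{i\in W'}\{b_w(W)-b_i(W)\}.$$

The bound is strongest when $W'$ is comparable in size to $W$. We therefore run several eliminations on independent parts of one batch, until the set stops halving.

**Algorithm 1** (parameter $q\ge1$). For $g=1,\dots,B-1$, with $\lambda=\lambda_g=q^g/K$:

1. Play $J=\lceil\log_2K\rceil+1$ independent copies of the following design. Each ordered pair in $W$ has $\lceil L\lambda\rceil$ slots, and each slot is played independently with probability $L\lambda/\lceil L\lambda\rceil$.
2. Process the copies in turn, using the current $W$.
   - Stop processing if $\lambda|W|<1$.
   - Let $\hat b_i$ be $(L\lambda)^{-1}$ times the sum of $(\text{outcome}-\frac12)$ over this copy's comparisons $(i,j)$ with $j\in W$.
   - Remove every $i$ with $\max_{j\in W}\hat b_j-\hat b_i>2\sqrt{|W|/\lambda}$. Stop processing if at least half of the arms survive.

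Commit in batch $B$.

**Theorem 3.2.** Under SST, Algorithm 1 satisfies
$$\mathbb E[R_T]=\mathcal O\big(BqH\log^2T+KTq^{1-B}/\epsilon_{\min}\big).$$
Thus $q=T^{1/B}$ gives $\widetilde{\mathcal O}(KT^{1/B}/\epsilon_{\min})$, and $q=(KT)^{1/B}$ gives $\alpha_{\rm SST}=\widetilde{\mathcal O}((KT)^{1/B})$.

**Theorem 3.3.** If $T\ge K^{3B}$, then $\alpha_{\rm SST}\ge(128B)^{-3}(KT)^{1/B}$, even on instances that also satisfy STI.

*Proof sketch.* After each batch, $\epsilon(W)=\mathcal O(\sqrt{|W|/\lambda})$, so by (1) the next batch costs $\widetilde{\mathcal O}(qH)$. For the lower bound, two nearly tied arms stay hidden until the last exploratory batch, which gives their duel only about a $K^{-2}$ share. Appendices A and C contain the proofs.

## 4 Batching with Only a Condorcet Winner

### 4.1 A Stronger Lower Bound

**Theorem 4.1.** Suppose $K\ge(30B)^6$ and $q:=(T/K^3)^{1/B}\ge2$. Every $B$-batch algorithm has a Condorcet instance on which
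$$\mathbb E[R_T]\ge(30B)^{-11}\,q\sqrt{\min\{q,K\}}\cdot K/\epsilon_{\min}.$$

*Proof sketch.* Suppose the budget per arm grows by a factor $q$ in each batch and has reached $n$. An arm may now turn out to beat an unidentified fraction of the others by $\sqrt{\min\{q,K\}/n}$, while its other margins are known only to precision $n^{-1/2}$. If it is the winner, the next batch costs about $qK\sqrt{n\min\{q,K\}}$, whereas $H\approx K\sqrt n$. Appendix C plants such a decoy for every batch.

### 4.2 Tests and a Survivor Bound without Transitivity

**Tests.** Let $\mathcal Y$ be the powers of two in $[T^{-3},T^3]$, so $|\mathcal Y|\le L$. Write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x$.

A *test* of $\{a,j\}$ at margin $y\le\frac12$ makes $L/y^2$ comparisons. It declares an edge $a\to_yj$ if $a$ wins at least a fraction $(1+y)/2$. Tests with $y\ge1$ or $a=j$ are free and declare no edge. Repeated tests are read from memory, so the graphs $\to_y$ can be regarded as drawn in advance. Define
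$$d_y(a,X)=|\{j\in X:a\to_yj\}|,\qquad s(a,X)=\max_{y\in\mathcal Y}y^2d_y(a,X).$$

**Sampling.** Sampling at *resolution* $u$ keeps each element independently with probability $p=\min\{1,L/u\}$. For $v\ge u$, a subset *looks larger than $v$* if at least $2pv$ of its elements are kept. We use four operations, with independent samples.

- **Probe**$(X,Y,\nu)$. For each $y\in\mathcal Y$, sample $X$ at resolution $1/(\nu y^2)$ and test each sampled arm against all of $Y$ at margin $y$. Nothing is removed.
- **Sweep**$(X,Y,\nu)$. Do the same, then remove from $W$ each $j\in Y$ that received an edge from a sampled arm in these tests.
- **Count**$(a,y,v)$. Sample $W$ at resolution $v$ and test the sample against $a$ at margin $y$. The count *passes* if $Z_y(a):=\{j\in W\setminus\{a\}:a\not\to_yj\}$ looks larger than $v$.
- **Filter**$(a,y)$. Test $a$, which need not be active, against all of $W$. Remove its out-neighbours at margin $y$.

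Appendix B.1 defines a good event of probability at least $1-1/T$.

**Lemma 4.2 (Survivor bound).** On the good event, each survivor of Sweep$(X,Y,\nu)$ has fewer than $1/(\nu y^2)$ in-neighbours in $X$ at every margin $y$. If $Y'\subseteq Y$ is the set of survivors, at most $L|Y|/(\nu\theta)$ arms $a\in X$ have $s(a,Y')\ge\theta$.

### 4.3 Long Horizons

The *clock* $\lambda$ is, up to logarithms, the number of comparisons per pair. The next algorithm slows its clock only in proportion to future shrinkage.

**Algorithm 2.** Set $q=23(K^3T)^{1/B}$ and $\lambda=q/K$. Commit as soon as $|W|=1$ or $\lambda>T$. Until then, repeat:

1. In one batch, play Sweep$(W,W,\lambda)$ and any scheduled filter. Also play Count$(a,\lfloor(v\lambda)^{-1/2}\rfloor_2,v)$ for all $a\in W$ and $v=2,4,\dots,2^{\lceil\log_2K\rceil}$.
2. Let $2k$ be the least $v$ at which some surviving arm $a$ fails its count. Schedule Filter$(a,y)$ at that count's margin, and multiply $\lambda$ by $q(k/|W|)^{3/2}$.

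**Theorem 4.3.** Algorithm 2 uses at most $B$ batches and satisfies
$$\mathbb E[R_T]=\mathcal O\big(B\log^3T\,[\sqrt K(K^3T)^{1/B}+K]\,H\big).$$
With Theorem 4.1, this shows that for $T\ge K^{B+3}$ and $K\ge(30B)^6$,
$$\widetilde\Omega(K^{1/2-3/B}T^{1/B})\le\alpha_{\rm CW}\le\widetilde{\mathcal O}(K^{1/2+3/B}T^{1/B}).$$

The proof is in Appendix B.2.

### 4.4 Sharper Guarantees for Many Arms

Fix $q\ge2$ and $r\ge64$. The last algorithm combines a fast step with a slower recovery routine.

**Fast batch.** Let $m=|W|$. The preceding batch, played on a set $W^-\supseteq W$, has stored $L$ independent copies of Probe$(W^-,W^-,\lambda/q)$, numbered from zero.

For each $y$, start with $A_0^y=W$. For each $t\ge0$ with $4^t\le m$, put $\theta_t=\max\{q,2^{t+2}\}/\lambda$ and define:

- $X_t^y$, the arms of $W$ with fewer than $1/(2^t\lambda y^2)$ in-neighbours in $A_t^y$ at margin $y$;
- $A_{t+1}^y$, the arms $a\in A_t^y$ for which $\{j\in X_t^y:a\to_yj\}$ looks larger than $\theta_t/y^2$ in stored probe $t$.

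The set $X_t^y$ predicts the survivors of a sweep not yet played. The learner does not know the whole set. It does know which sampled arms belong to it, since those were tested against all of $W^-$, and this suffices to compute $A_{t+1}^y$.

Let $t_a$ be the largest $t$ with $4^t\le m$ and $a\in\bigcup_yA_t^y$. Put $y_a=\lfloor(2^{t_a}\lambda m)^{-1/2}\rfloor_2$. In one batch, play:

- Sweep$(A_t^y,W,2^t\lambda)$ for all $y$ and all $t$ with $4^t\le m$;
- Count$(a,y_a,m/r)$ for all $a\in W$;
- $L$ copies of Probe$(W,W,\lambda)$, to be stored.

A surviving arm whose count fails raises an *alarm*.

**Purge**$(X,k,c)$. Here $m$ is the size of $W$ at the outermost call, and all sets are intersected with the current $W$. Put $\beta=\sqrt{rk}$ and $Y_0=W$. For $i=0,1,\dots$ while $\beta^i\le m$:

1. Set $c'=\beta^{i/2}$. While $c'<\beta^{i-1}$, call Purge$(Y_i,\beta^i,c')$ and replace $c'$ by $\sqrt{\beta^ic'}$.
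2. In one batch, play Sweep$(Y_i,X,Lrcc'\lambda)$.
3. In one batch, play Probe$(X,W,c\lambda)$. Let $Y_{i+1}$ contain each $a\in Y_i$ for which, at some $y$, the set $\{j\in X:a\to_yj\}$ looks larger than $1/(c\lambda y^2)$.

**Algorithm 3.** Start with $\lambda=1/K$. Commit as soon as $|W|=1$ or $\lambda>T$. Until then, repeat the following epoch:

1. Play and store $L$ copies of Probe$(W,W,\lambda/q)$.
2. Play fast batches until some arm $a$ raises an alarm. Multiply $\lambda$ by $q$ after each batch without an alarm. Let $\lambda_0$ be the clock at the alarm.
3. Call Purge$(W,1,1)$. While $\lambda<K^5\lambda_0$, multiply $\lambda$ by $r$ and call it again.
4. Play Filter$(a,y_a)$.

**Theorem 4.4.** Algorithm 3 uses at most $\log_q(KT)+\mathcal O((1+\log_rK)^5)$ batches and satisfies
$$\mathbb E[R_T]=\mathcal O\big(r^2q\sqrt{\min\{q,K\}}\,H\log^{10}T\big).$$

*Proof sketch.* The set $A_t^y$ has at most $m/4^t$ arms, so sampling it $2^t$ times as often is affordable. If the winner reaches a high level $t$, its count certifies a proportionally larger $H$, unless there is an alarm. Each alarm shrinks $W$ by a factor $\sqrt r$, so the total recovery time does not depend on $T$. See Appendix B.3.

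**Corollary 4.5.** Suppose $B\to\infty$, $B=o(\log T/\log\log T)$, $K\ge(30B)^6$ and $\log K=o(B^{-4/5}\log T)$. Then
$$\alpha_{\rm CW}=\Big(T^{1/B}\sqrt{\min\{K,T^{1/B}\}}\Big)^{1+o(1)}.$$

**Remark 4.1 (The value of transitivity).** In this range, Theorem 3.2 gives $\alpha_{\rm SST}\le T^{(1+o(1))/B}$. When $K\ge T^{1/B}$, dropping transitivity thus raises the exponent from $1/B$ to $3/(2B)$.

## 5 Conclusion

Condorcet and strongly transitive preferences admit the same sequential regret bound but have different prices of batching. Our bounds leave a factor $K^{6/B}$ for Condorcet preferences at fixed $B$ and long horizons. They do not determine the price outside the stated ranges, and we have not optimized logarithmic factors. For a fixed instance with $B=\log T\to\infty$, the bound of Agarwal et al. (2022b) has fewer logarithms.

## A Proofs under Strong Stochastic Transitivity

*Proof of Lemma 3.1.* SST gives $\epsilon_{w,j}\ge\epsilon_{i,j}$ for all $i,j$. Hence
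$$b_w(W)-b_i(W)\ge\sum_{j\in W'}(\epsilon_j-\epsilon_{i,j}).$$
Average over $i\in W'$. The terms $\epsilon_{i,j}$ cancel by antisymmetry. ∎

*Proof of Theorem 3.2.*

**Step 1: Accuracy.** When a copy is processed, the current set $W$ is independent of that copy, given the earlier batches. Let $m=|W|$, so $\lambda m\ge1$. The variable $L\lambda\hat b_i$ is a sum of independent terms bounded by $\frac12$, with mean $L\lambda b_i(W)$ and variance at most $L\lambda m/4$. Bernstein's inequality gives
$$|\hat b_i-b_i(W)|\le\sqrt{m/\lambda}$$
except with probability $2e^{-6L/7}$. All estimates are therefore accurate with probability at least $1-1/T$.

**Step 2: Survivors.** While the estimates are accurate, $w$ survives because it maximizes $b_i(W)$. Every survivor has $b_w(W)-b_i(W)\le4\sqrt{m/\lambda}$. The set cannot halve $J$ times, so one of the two stopping rules applies. If at least half survive, Lemma 3.1 shows that the set left by batch $g$ satisfies
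$$\epsilon(W)\le6\sqrt{|W|/\lambda_g}.\tag{2}$$
If $\lambda_g|W|\le1$, which includes $g=0$, then (2) follows from $\epsilon(W)\le|W|/2$.

**Step 3: Regret.** Condition on a history satisfying (2) with $w\in W$. If $m=|W|=1$, there is no further regret. Otherwise (1) gives $H\ge m^{3/2}\sqrt{\lambda_g}/24$. The next exploratory batch has expected regret at most
$$JLq\lambda_g\,m\,\epsilon(W)\le144JLqH.$$
Since $\epsilon(W)\ge m\epsilon_{\min}/2$, (2) also gives $\epsilon(W)\le72/(\lambda_g\epsilon_{\min})$. Committing therefore costs
$$T\epsilon(W)/m\le36KTq^{1-B}/\epsilon_{\min}.$$
Sum over batches, and add $1$ for the failure event. ∎

## B Proofs for Condorcet Preferences

### B.1 The good event

By Hoeffding's inequality, except with probability $K^2Le^{-L/2}$, all tests satisfy
$$\epsilon_{a,j}\ge y\ \Longrightarrow\ a\to_yj\ \Longrightarrow\ \epsilon_{a,j}>0.\tag{3}$$
In particular, $w$ is never removed.

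Let $Z$ be a subset of a set sampled at resolution $u$, with $Z$ independent of the sample. Let $N$ count its kept elements. If $p=1$, then $N=|Z|$. Otherwise Bernstein's inequality gives
$$\big|N/p-|Z|\big|\le\tfrac12\max\{|Z|,u\}$$
except with probability $2e^{-L/12}$. This has two consequences for $v\ge u$:

- **(S1)** If $|Z|\ge u$, the sample meets $Z$.
- **(S2)** If $Z$ looks larger than $v$, then $|Z|>v$. Otherwise $|Z|<4v$.

We apply these rules conditionally on the graphs. With one exception, $Z$ is determined before its sample is drawn. The exception is stored probe $t$. There, $Z$ depends only on the graphs, $W$, and stored probes $0,\dots,t-1$. Probes affect neither removals nor alarms in the batch that draws them, so $Z$ is again independent of the sample.

The *good event* is that (3) and all these applications hold. There are $\mathcal O(KL^3)$ applications per batch and at most $T+\mathcal O(L^5)$ batches. For large $C_0$, the event has probability at least $1-1/T$. An algorithm commits if an instruction is undefined or if continuing would violate its stated batch bound. The proofs below show that neither happens on the good event.

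*Proof of Lemma 4.2.* The first claim is (S1) applied to in-neighbourhoods. Counting edges then gives $\sum_{a\in X}y^2d_y(a,Y')\le|Y|/\nu$ for each $y$. Apply Markov's inequality and sum over $y$. ∎

**Costs.** Let $\delta_j$ be the largest $y\in\mathcal Y$ with $y\le\epsilon_j$, or $0$ if there is none. Then $\epsilon_j\le2\delta_j+2T^{-3}$. Assign the comparison $(i,j)$ the *cost* $\delta_i+\delta_j$, so regret is at most total cost plus $1$.

We bound each batch's expected cost given the graphs and earlier samples, on histories where nothing has yet failed. Summing these bounds and adding $2$ bounds $\mathbb E[R_T]$.

**Lemma B.1.** Write $\delta(X)=\sum_{j\in X}\delta_j$. On the good event:

- (a) $\delta(X)\le2\sqrt{|X|\,s(w,X)}$.
- (b) If $|W|\ge2$, $s(w,W)\le S$ and $S\ge1/T$, then $H\ge|W|^{3/2}/(24\sqrt S)$.
- (c) After Sweep$(W,W,\lambda)$, every survivor has $\delta_j\le\lambda^{-1/2}$, and $s(w,W)\le|W|/\lambda$.
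- (d) If Count$(w,y,v)$ passes, then $H\ge v/y$.

*Proof.* By (3), the $i$th largest $\delta_j$ in $X$ is at most $\sqrt{s(w,X)/i}$. Summing gives (a).

Under the conditions of (b), part (a) gives $\epsilon(W)\le6\sqrt{|W|S}$. Apply (1).

For (c), Lemma 4.2 leaves no edge between survivors at any margin with $\lambda y^2\ge1$.

For (d), (S2) gives $|Z_y(w)|>v$. By (3), each member of this set has gap below $y$. ∎

### B.2 Proof of Theorem 4.3

Let batch $g$ have clock $\lambda_g$, leave $m_g$ arms, and select $k_g$. This choice exists because, by (S2), every count with $v\ge K$ fails.

**Step 1: Batches.** The failing arm has fewer than $8k_g$ elements in its set $Z_y(a)$. Its filter therefore ensures $m_{g+1}\le8k_g$. Since $8^{3/2}<23$ and $k_{g-1}\ge1$, telescoping gives
$$\lambda_g=\frac{q^g}K\prod_{h<g}\Big(\frac{k_h}{m_h}\Big)^{3/2}\ge(q/23)^gK^{-5/2}.$$
So the clock exceeds $T$ by batch $B$. All clocks used lie in $[K^{-5/2},T]$, so all margins used lie in $\mathcal Y$.

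**Step 2: A lower bound on $H$.** Suppose $m_g\ge2$. If $k_g\ge2$, then $w$ passed its count at $v=k_g$, and Lemma B.1(d) applies. If $k_g=1$, parts (b) and (c) apply. In both cases,
$$H\ge k_g^{3/2}\sqrt{\lambda_g}/12.$$

**Step 3: Cost.** In batch $g+1$, the sweep and counts give each pair $\mathcal O(L^3\lambda_{g+1})$ comparisons in expectation. By Lemma B.1(c), their cost is
$$\mathcal O(L^3\lambda_{g+1}m_g^2\lambda_g^{-1/2})=\mathcal O(L^3q\sqrt K\,H).$$
The filter costs $\mathcal O(Lm_gk_g\sqrt{\lambda_g})=\mathcal O(LKH)$. Committing with $\lambda_{g+1}>T$ costs at most $2\lambda_{g+1}\lambda_g^{-1/2}=\mathcal O(qH)$. The first batch costs $\mathcal O(L^3qK)=\mathcal O(L^3qH)$. Sum over batches. ∎

### B.3 Proof of Theorem 4.4

At the start of a fast batch or an outermost Purge, put
$$m=|W|,\qquad S=s(w,W)+4/\lambda,\qquad\Phi=\Phi(W,\lambda)=\lambda m^{3/2}\sqrt S.$$
Removing arms cannot increase $\Phi$, and $\Phi(W,x\lambda)\le x\Phi(W,\lambda)$ for $x\ge1$.

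Call $X\subseteq W$ *$c$-light* if $|X|\le m/c$ and $\delta(X)\le2\sqrt{mS}/c$. Lightness persists as arms are removed. We use two facts.

- **(L1)** For $k\ge1$, a set of size at most $m/k$ is $\sqrt k$-light. This follows from Lemma B.1(a).
- **(L2)** Let $X$ be $c$-light and $Y$ be $c'$-light. Giving each pair of $X\times Y$ at most $Mcc'\lambda$ expected comparisons costs at most
$$Mcc'\lambda\big(|Y|\delta(X)+|X|\delta(Y)\big)\le4M\Phi.$$

A probe or sweep with parameter $\nu$ gives each pair at most $L^3\nu$ expected comparisons. Write $\bar q=\min\{q,K\}$.

**Lemma B.2 (Fast batch).** A fast batch costs $\mathcal O(L^5r\Phi)$. If it raises no alarm, its survivors $W^+$ satisfy $\Phi(W^+,q\lambda)\le5rq\sqrt{\bar q}\,H$.

*Proof.* By (S2) and the definition of $X_t^y$,
$$|A_{t+1}^y|\,\theta_t\le\sum_{a\in A_t^y}y^2d_y(a,X_t^y)\le\frac m{2^t\lambda}.$$
Thus $|A_t^y|\le m/4^t$ for every $t$. So $A_t^y$ is $2^t$-light, and it is empty once $4^t>m$.

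There are at most $L^2$ sweeps and $L$ probes. Each is covered by (L2) with $M=L^3$. The count of arm $a$ gives each pair $(a,j)$ at most $4L^2r2^{t_a}\lambda$ expected comparisons. Group the counts by a set $A_{t_a}^y$ containing $a$, and apply (L2) to each of the at most $L^2$ groups. This proves the cost bound.

Fix $y$, and let $t\le t_w$ be the last level with $w\in A_t^y$. Lemma 4.2 gives $W^+\subseteq X_t^y$. Since $w\notin A_{t+1}^y$, (S2) gives
$$y^2d_y(w,W^+)<4\theta_t\le16q2^{t_w}/\lambda.$$
The sweeps with $t=0$ also give $s(w,W^+)\le K/\lambda$. Hence
$$\Phi(W^+,\lambda)\le m^{3/2}\sqrt{20\,\bar q\,2^{t_w}\lambda}.$$
If there is no alarm, $w$ passed its count. Lemma B.1(d) then gives $H\ge m^{3/2}\sqrt{2^{t_w}\lambda}/r$, and the claim follows. ∎

**Lemma B.3 (Purge).** Purge$(W,1,1)$ uses $\mathcal O((1+\log_rK)^3)$ batches, each of cost $\mathcal O(L^4r\Phi)$. It ends with $s(w,W)\le4/\lambda$.

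*Proof.*

**Step 1: Batches.** For a given call, let $z=\log_\beta m$. After $j$ inner calls in iteration $i$, we have $c'=\beta^{i(1-2^{-j-1})}$. The iteration therefore makes $J_i=|\{j\ge1:2^j<i\}|$ inner calls, and none if $i\le2$. Each has parameter $\sqrt{r\beta^i}\ge\beta^{i/2}$, so its value of $z$ is at most $2z/i$. In particular, the recursion is finite.

By convexity, $\sum_{i>n}i^{-3}\le\frac12(n+\frac12)^{-2}$. Hence
$$\sum_{i\ge3}J_i(2/i)^3\le\sum_{j\ge1}\frac4{(2^j+1/2)^2}\le\frac{16}{25}+\frac{16}{81}+\frac1{12}<0.93.$$
By induction, a call with $\max\{z,1\}\le\bar z$ uses at most
$$2(\bar z+1)+0.93\cdot60\bar z^3\le60\bar z^3$$
batches. The outermost call has $z\le2\log_rK$.

**Step 2: The inductive claim.** Suppose $1\le c\le k$, $|X|\le m/k$, and $X$ is $c$-light. We claim that Purge$(X,k,c)$ obeys the cost bound and ends with $s(w,X)\le4/(c\lambda)$. By Lemma B.1(a) and $S\ge4/\lambda$, the set $X$ is then $\sqrt{kc}$-light. The outermost call meets these hypotheses.

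**Step 3: Shrinkage.** Assume the claim for inner calls. We show that $|Y_i|\le m/\beta^i$, which holds for $i=0$.

Given this bound, $Y_i$ is $\beta^{i/2}$-light by (L1). The inner calls keep it $c'$-light as $c'$ increases, and they end with $c'\ge\beta^{i-1}$. So (L2) covers the sweep with $M=L^4r$ and the probe with $M=L^3$.

By (S2), each $a\in Y_{i+1}$ has $s(a,X)>1/(c\lambda)$ after the sweep. Lemma 4.2 gives
$$|Y_{i+1}|\le\frac{L(m/k)\,c\lambda}{Lrcc'\lambda}=\frac m{\beta^2c'}\le\frac m{\beta^{i+1}}.$$
The final set is therefore empty. Since $w$ stays active, it must have been dropped by one of the probes. By (S2), $s(w,X)<4/(c\lambda)$ from then on. ∎

*Proof of Theorem 4.4.*

**Step 1: An invariant.** We claim that throughout the run,
$$\Phi(W,\lambda)\le136\,rq\sqrt{\bar q}\,H\quad\text{whenever }|W|\ge2.\tag{4}$$
Initially $\Phi\le3K\le3H$. Lemma B.2 covers every multiplication of the clock by $q$. After an outermost Purge, Lemmas B.3 and B.1(b) give
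$$H\ge|W|^{3/2}\sqrt\lambda/48,\qquad\text{so}\qquad\Phi(W,\lambda)\le136H.\tag{5}$$
This covers every multiplication by $r$. No other step increases $\Phi$.

**Step 2: Alarms.** Suppose $a$ raises an alarm in a batch that began with $m$ arms. By (S2), its set $Z=Z_{y_a}(a)$ has fewer than $4m/r$ elements. After the filter, $W\subseteq Z\cup\{a\}$. Either $|W|=1$, or $|W|\le2|Z|<m/\sqrt r$. Hence there are at most $1+2\log_rK$ epochs.

Arm $a$ and all its opponents in the filter survived the alarm batch. They therefore have $\delta_j\le\lambda_0^{-1/2}$. Since $y_a^{-2}\le4K^{3/2}\lambda_0$, the filter costs at most $8LK^{5/2}\sqrt{\lambda_0}$. This is $\mathcal O(LH)$ by (5), because $\lambda\ge K^5\lambda_0$.

**Step 3: Totals.** At most $1+\log_q(KT)$ fast batches have no alarm. Each epoch adds three batches and at most $2+5\log_rK$ outermost calls to Purge. Lemma B.3 now gives the batch bound, which is $\mathcal O(L^5)$.

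The opening probes of an epoch cost $\mathcal O(L^4\Phi)$ by (L2). Committing costs zero if $|W|=1$. If $\lambda>T$, it costs at most $2T\delta(W)/|W|\le4\Phi$. By (4), every batch thus costs $\mathcal O(L^5r^2q\sqrt{\bar q}\,H)$. Sum over batches. ∎

*Proof of Corollary 4.5.* Put $x=T^{1/B}$ and $\kappa=\log_xK=o(B^{1/5})$. Both $B$ and $\log T$ are $x^{o(1)}$.

Choose $\zeta\to0$ slowly enough that $(1+\kappa)/\zeta=o(B^{1/5})$ and $r=x^\zeta\to\infty$. The additive term $B'$ in Theorem 4.4 is then $o(B)$. Taking $q=(KT)^{1/(B-B')}=x^{1+o(1)}$ proves the upper bound.

Theorem 4.1 gives the lower bound, since $(T/K^3)^{1/B}=x^{1-o(1)}$ and $H\le K/\epsilon_{\min}$. ∎

## C Proofs of the Lower Bounds

### C.1 Change of measure

Consider two experiments with the same law for the seed and for the variables defining the instance. Suppose their matrices have entries in $[-\frac14,\frac14]$ and differ by at most $\gamma$ in each entry. Observe a run up to a stopping rule. Suppose that, in the first experiment, differing entries are compared at most $N$ times in expectation. The chain rule and Pinsker's inequality give
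$$\mathrm{KL}\le\tfrac{16}3\gamma^2N,\qquad\mathrm{TV}\le\gamma\sqrt{8N/3}.\tag{6}$$

The plan for batch $g$ is a function of the seed and the outcomes of earlier batches. We pad with empty batches so that there are exactly $B$. Matrices used only as references need not have a winner.

### C.2 Proof of Theorem 3.3

Put
$$\xi=\frac1{128B},\qquad q=(KT)^{1/B}\ge K^3,\qquad t_g=Kq^g,\qquad\tau_g=\xi q^{-(g-1)/2}.$$
Suppose that always $\mathbb E[R_T]\le\xi^3qH$. All our instances have the form $\epsilon_{i,j}=u_i-u_j$, so they satisfy SST and STI. Unspecified utilities are zero.

Let $(a,b)$ be a uniform ordered pair of distinct arms, and let $\mathbb P_0$ be the experiment with $u=0$. Let $\mathcal N_g$ be the event that batch $h$ ends by time $t_h$ for every $h\le g$.

**Step 1: Early batches are short.** Let $\mathcal D$ be the event that $\mathcal N_{g-1}\setminus\mathcal N_g$ holds and at least half of the comparisons in the first $g$ batches differ from $(a,a)$. Under $\mathbb P_0$, the arm $a$ is independent of the run, so
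$$\mathbb P_0(\mathcal D)\ge\tfrac12\mathbb P_0(\mathcal N_{g-1}\setminus\mathcal N_g).$$

With $u_a=\tau_g$, we have $H\le K/\tau_g$, and $\mathcal D$ forces regret at least $t_g\tau_g/4$. By Markov's inequality, $\mathcal D$ has probability at most $4\xi$ in that experiment.

The event depends on outcomes only up to time $t_{g-1}$. So (6), with $N=2t_{g-1}/K$, gives $\mathbb P_0(\mathcal D)\le7\xi$. Summing over $g$ yields $\mathbb P_0(\mathcal N_{B-1})\ge1-14B\xi$.

**Step 2: A neglected pair.** Let $\mathcal G$ be the event that $\mathcal N_{B-1}$ holds and $\{a,b\}$ is compared at most $16t_{B-1}/K^2$ times in the first $B-1$ batches. Markov's inequality gives $\mathbb P_0(\mathcal G)\ge\frac34-14B\xi$.

Let $\mathbb Q$ have $u_a=u_b=\tau_{B-1}$. The event $\mathcal G$ depends on outcomes only up to time $t_{B-2}$. So (6), with $N=4t_{B-2}/K$, gives $\mathbb Q(\mathcal G)\ge\frac34-(14B+4)\xi$.

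Let $\mathcal G'$ be the event that $\mathcal G$ holds and at least $T/2$ comparisons differ from $(a,a)$. By symmetry between $a$ and $b$, we have $\mathbb Q(\mathcal G')\ge\mathbb Q(\mathcal G)/2$.

**Step 3: The last batch.** Raise $u_a$ by $\Delta=\xi\sqrt{K/q^{B-1}}$. Since $q\ge K^3$, the new instance has
$$H\le1/\Delta+K/\tau_{B-1}\le2/\Delta.$$
Observe the first $B-1$ batches, stopping before the pair exceeds its limit. By (6), the probability of $\mathcal G'$ changes by at most $7\xi$, so it remains at least $\frac14$. Thus $T\Delta/16\le2\xi^3q/\Delta$. This says $T\le32\xi q^B/K<T$, a contradiction. ∎

### C.3 Proof of Theorem 4.1

Put $\xi=(30B)^{-2}$, so that $K\ge\xi^{-3}$. Define
$$\sigma=\sqrt{\min\{q,\xi K\}},\qquad n_g=\sigma^2q^g,\qquad\tau_g=\xi/\sqrt{n_{g-1}},\qquad\eta_g=\sigma\tau_g.$$
For $g\ge1$, we have $\tau_g\le\eta_g\le\xi$ and
$$n_{g-1}\tau_g^2=\xi^2,\quad n_{g-2}\eta_g^2\le\xi^2,\quad n_{g-1}\eta_g^2\le\xi^3K,\quad n_g\tau_g\eta_g=\xi^2q\sigma.\tag{7}$$
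Suppose that always $\mathbb E[R_T]\le\alpha K/\epsilon_{\min}$, where $\alpha=\xi^5q\sigma$. A contradiction proves the theorem, because $\alpha\ge(30B)^{-11}q\sqrt{\min\{q,K\}}$.

**Step 1: Instances.** Independently for each $g$, draw a uniform arm $a_g$ and a set $V_g$ that contains each arm independently with probability $\xi$. Let $Q_0=0$. Obtain two matrices from $Q_{g-1}$ by overwriting the off-diagonal entries of row $a_g$, and its column antisymmetrically:
$$Q_g(a_g,j)=\eta_g\mathbf 1\{j\in V_g\},\qquad P_g(a_g,j)=\tau_g+\eta_g\mathbf 1\{j\in V_g\}.$$
The matrix $P_g$ has Condorcet winner $a_g$ and $\epsilon_{\min}\ge\tau_g$. Write $\mathbb Q_g$ and $\mathbb P_g$ for the corresponding experiments.

Call batch $h$ *narrow* if at most $\xi K$ arms appear in more than $n_h$ of its comparisons. Now let $\mathcal N_g$ be the event that batches $1,\dots,g$ are narrow. We show that
$$\mathbb Q_g(\mathcal N_g)\ge\mathbb Q_{g-1}(\mathcal N_{g-1})-225B\xi.\tag{8}$$

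**Step 2: The decoy goes unnoticed.** Let $\mathcal G_g$ be the event that:

- $\mathcal N_{g-1}$ holds;
- row $a_g$ of $Q_{g-1}$ is zero;
- $a_g$ appears in at most $n_h$ comparisons of batch $h$, for every $h<g$.

Under $\mathbb Q_{g-1}$, the pair $(a_g,V_g)$ is independent of the matrix and the run. Row $a_g$ is nonzero with probability at most $(g-1)(\xi+1/K)$. Hence
$$\mathbb Q_{g-1}(\mathcal G_g)\ge\mathbb Q_{g-1}(\mathcal N_{g-1})-3B\xi.\tag{9}$$

In each use of (6) below, stop at once if row $a_g$ of $Q_{g-1}$ is nonzero. Also stop before any batch that breaks the limit on $a_g$. In both cases $\mathcal G_g$ has failed. Since $q\ge2$, observing through batch $h<g$ then gives $N\le2n_h$.

The event $\mathcal G_g$ depends on outcomes only through batch $g-2$. By (6) and (7),
$$\mathbb Q_g(\mathcal G_g)\ge\mathbb Q_{g-1}(\mathcal G_g)-3\xi.$$

**Step 3: A batch that is not narrow cannot avoid $V_g$.** Let $Z$ contain the arms other than $a_g$ that appear in more than $n_g$ comparisons of batch $g$. If the batch is not narrow, then $|Z|\ge\xi K/2$. Split $\mathcal G_g\setminus\mathcal N_g$ into $\mathcal D$, where $|Z\cap V_g|<\xi^2K/4$, and the remainder $\mathcal D'$. Both events depend on outcomes only through batch $g-1$.

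Under $\mathbb Q_{g-1}$, the set $V_g$ is independent of $Z$. Chernoff's bound gives $\mathbb Q_{g-1}(\mathcal D)\le e^{-\xi^2K/16}$. By (6) and (7), the stopped runs satisfy $\mathrm{KL}(\mathbb Q_g\|\mathbb Q_{g-1})\le12\xi^3K$. The data-processing inequality then gives
$$\mathbb Q_g(\mathcal D)\le\frac{12\xi^3K+\log2}{\xi^2K/16}\le208\xi.$$

**Step 4: Meeting $V_g$ is expensive.** On $\mathcal D'$, the regret under $P_g$ is at least $\eta_gn_g\xi^2K/8$. Markov's inequality and (7) give
$$\mathbb P_g(\mathcal D')\le\frac{8\alpha}{\xi^4q\sigma}=8\xi.$$
By (6) and (7), $\mathbb Q_g(\mathcal D')\le11\xi$. The losses in Steps 2–4 total $(3B+222)\xi$, which proves (8).

**Step 5: The last batch.** By (8) and (9),
$$\mathbb Q_{B-1}(\mathcal G_B)\ge1-225B^2\xi=\tfrac34.$$
Under $\mathbb Q_{B-1}$, the probability that more than $T/2$ comparisons equal $(a_B,a_B)$ is at most $1/K$.

Now overwrite the off-diagonal entries of row $a_B$ of $Q_{B-1}$ by $\tau_B$, and its column antisymmetrically. This makes $a_B$ the winner. The whole schedule depends on outcomes only through batch $B-1$. By (6), with probability at least $\frac34-1/K-3\xi\ge\frac12$, at least $T/2$ comparisons differ from $(a_B,a_B)$. Hence $T\tau_B/8\le\alpha K/\tau_B$, so
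$$T\le8\xi^3K\sigma^3q^B<K^3q^B=T,$$
a contradiction. ∎
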